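\documentclass[conference,onecolumn]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}

\title{The Cost of Securely Adding Any Two Finite-Field Sources, with an Extension to Many Users}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Secure computation lets one user obtain a function of other users' data while
nobody learns anything else. When the data are random and a small probability
of error is allowed, one may ask what rates of communication and randomness
this takes. Consider three honest-but-curious users, the third of whom wants
the sum $Z$ of the inputs of the other two. The rate region was known for a
doubly symmetric binary source (Data, Dey, Mishra and Prabhakaran, 2014) and
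for independent inputs (Data, Prabhakaran and Prabhakaran, 2016).

We determine the three-user region for every memoryless source over every
finite field. It is described by $Z$ and the G\'acs--K\"orner common parts of
$Z$ with the two inputs. We then treat $k$ users, with privacy against all
coalitions, for sources that satisfy a connectivity condition (full support is
enough). Here a rate of $H(Z)$ on every link and a randomness rate of
$\binom{k-1}{2}H(Z)$ are necessary and sufficient. When rates are measured in
the worst case, both results hold for every error probability below one.
Finally, we show that $H(Z)$ does not determine the cost when coalitions have
at most $s$ members, $1\le s\le k/2-1$: some full-support sources with a uniform
sum then need less communication than independent uniform inputs.
\end{abstract}

\section{Introduction}\label{sec:intro}

A protocol for secure multiparty computation delivers a function of
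distributed data to a designated user. It must reveal nothing to any user, or
permitted coalition of users, beyond what follows from their own inputs and
output. Ben-Or, Goldwasser and Wigderson~\cite{BGW88} and Chaum, Cr\'epeau and
Damg{\aa}rd~\cite{CCD88} showed that private links and private randomness
suffice for every function, provided that the users follow the protocol and
only a minority collude. Sums can be computed securely however many users
collude.

The exact cost of secure computation is known in few cases, and addition is the
most studied of them. Suppose that $k$ users add their inputs with zero error
and with perfect privacy against all coalitions. Chor and
Kushilevitz~\cite{CK93} found the least number of messages for this task, and
Blundo et al.~\cite{BSPV99} found the least amount of randomness. Recently,
Sun~\cite{Sun26} determined the optimal total communication rate and the
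optimal randomness rates for every collusion threshold, for inputs that are
independent and uniform.

Data, Dey, Mishra and Prabhakaran~\cite{DDMP14} showed that the statistics of
the data can lower the cost once a vanishing error is allowed. In their
problem, Alice and Bob observe a doubly symmetric binary source $(X_1,X_2)$,
and Charlie wants $Z=X_1\oplus X_2$. Masking the syndromes of the
K\"orner--Marton code~\cite{KM79} with a shared key uses rate $H(Z)$ on each of
the three links, and randomness at rate $H(Z)$. Their main theorem says that
none of these four rates can be reduced. Its proof relies on $Z$ being
independent of each input. Data, Prabhakaran and Prabhakaran~\cite{DPP16} later
gave three-user lower bounds for general functions and sources, and showed that
they are tight for addition when the two inputs are independent.

In this paper we remove the assumptions on the source. Let $(X_1,X_2)$ have any
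distribution over a finite field, let $Z=X_1+X_2$, and let $Q_i$ be the
G\'acs--K\"orner common part~\cite{GK73} of $X_i$ and $Z$.
Theorem~\ref{thm:three} gives the whole rate region. The Alice--Bob link and
the randomness each need rate $H(Z|Q_1,Q_2)$. The two links to Charlie need
this rate plus a Slepian--Wolf rate pair for $(Q_1,Q_2)$. Thus the formula
of~\cite{DDMP14} is valid exactly when $Q_1$ and $Q_2$ are constant, as they are
for every source with full support.

Theorem~\ref{thm:many} extends that formula to $k$ users with privacy against
all coalitions. It applies to a class of sources that includes all those with
full support. Every link needs rate $H(Z)$, even a link between two users whose
own inputs have almost no entropy, and the randomness rate is
$\binom{k-1}{2}H(Z)$. Theorem~\ref{thm:strong} gives the regions of both
theorems for every error probability below one. One might guess from these
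results that the cost for a full-support source is always $H(Z)$ times the cost
for uniform inputs. Theorem~\ref{thm:small} shows that this is false when
coalitions have at most $s$ members and $1\le s\le k/2-1$.

The difficult links in the converse are those joining two input holders, since
the traffic they need can far exceed the entropy of the inputs at their ends.
For three users with independent inputs, \cite{DPP16} provides an information
inequality for interactive protocols. Our main tool, Lemma~\ref{lem:key}, takes
the place of that inequality. It allows dependent inputs, and it isolates one
link while the other users communicate freely. It also allows the code used on
a link to depend on everything its receiver has seen, which settles the case
left open in the last remark of~\cite[Section~IV]{DDMP14}.

Several other ingredients are taken from earlier work. The separate bounds on
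Charlie's two links in Theorem~\ref{thm:three} are residual information bounds
of the kind developed in~\cite{DPP16}, and we do not count them as new.
Lemma~\ref{lem:common} is an asymptotic form of the double Markov
lemma~\cite[Problem~16.25]{CsK11}, close to the secure data processing
inequality of~\cite{DPP16}. Non-vanishing error is handled by a change of
measure, as in~\cite{TW20}. The protocols that attain our regions combine the
schemes of~\cite{CK93,DDMP14} with Slepian--Wolf coding~\cite{SW73}.

Among related works, Lee and Abbe~\cite{LA14} study asymptotically correct
summation under a weaker notion of privacy. Summation with keys supplied in
advance is treated in~\cite{ZS22,CKY26} for independent uniform inputs. Without
privacy, the K\"orner--Marton problem for asymmetric binary sources has a more
intricate structure; see~\cite{AH83,TsW26}.

\section{Problem Definition and Statement of Results}\label{sec:problem}

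The set of users is $V=\{1,\dots,k\}$, where $k\ge3$. Let
$X=(X_1,\dots,X_{k-1})$ have distribution $p$ on $\F_q^{k-1}$, and let
$Z=X_1+\dots+X_{k-1}$. The data $X^n$ consist of $n$ independent copies of $X$.
User $i<k$ holds $X_i^n$. User $k$ has no input and wants $Z^n$. Each user $i$
has private randomness $\omega_i$, and $\omega_1,\dots,\omega_k,X^n$ are
independent. Every pair $e=\{i,j\}$, also written $ij$, is joined by a private
noiseless two-way link that carries $q$-ary symbols. Logarithms are to base
$q$. All users follow the protocol. The problem of~\cite{DDMP14} has $k=3$,
$q=2$ and a doubly symmetric $p$.

\begin{definition}\label{def:protocol}
A \emph{protocol} runs in slots $t=1,2,\dots$, each with a predetermined sender
and receiver. The \emph{view} of a user consists of its input, its private
randomness and the earlier messages on its links. The message $m_t$ is a
function of the sender's view. It belongs to a prefix-free code
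$\mathcal{C}_t$ that is determined by the receiver's view; this code may
consist of the empty string alone. The total length of the messages has finite
expectation. User $k$ computes an output $\hat Z^n$ from its final view.
\end{definition}

A protocol in the sense of~\cite{DDMP14} takes this form when the messages of
each round are sent one after another. There, $\mathcal{C}_t$ has to be
determined by the history of its own link.

For a set $E$ of links, we write $t\in E$ if slot $t$ uses a link of $E$. The
transcript on $E$ is $M_E=(m_t)_{t\in E}$, and $M_E^{<t}$ is its part before
slot $t$. The transcript on all links is $M$, and $L_e$ is the number of
symbols sent on link $e$. For $S\subseteq V$, let $\partial S$ be the set of
links with at least one end in $S$, and write $\partial k$ for $\partial\{k\}$.
Let $X_S$ denote the inputs held in $S$. What the coalition $S$ is entitled to
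know is
\[
Y_S=\begin{cases}(X_S,Z)&\text{if }k\in S,\\ X_S&\text{if }k\notin S.\end{cases}
\]

\begin{definition}
The \emph{rates} of a protocol are $\frac1n\Ex[L_e]$ for link $e$ and
$\frac1nH(M|X^n)$ for randomness. Its \emph{worst-case rates} are
$\frac1n\sup L_e$ and $\frac1n\log\nu$, where $\nu$ is the largest number of
transcripts that can occur for one value of $X^n$.
\end{definition}

\begin{definition}\label{def:region}
Let $0\le\epsilon<1$. A tuple $((R_e)_e,\rho)$ is \emph{$\epsilon$-achievable}
if there is a sequence of protocols, one for each $n$, whose rates have upper
limits at most $R_e$ and $\rho$, such that
\begin{align}
\limsup_{n\to\infty}P(\hat Z^n\ne Z^n)&\le\epsilon,\label{eq:error}\\
I(M_{\partial S};X^n|Y_S^n)&=o(n)\quad\text{for every }S\subseteq V.\label{eq:privacy}
\end{align}
The closure of the set of these tuples is $\cR_\epsilon$, and the \emph{rate
region} is $\cR=\cR_0$. The region defined in the same way with worst-case
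rates is $\cR^{\max}_\epsilon$.
\end{definition}

For $k=3$, condition~\eqref{eq:privacy} concerns single users only, because
$Y_S$ determines $X$ when $|S|\ge2$.

Let $T_1,\dots,T_r$ be functions of $X$. Join two points of the support of $p$
if some $T_i$ takes the same value at both. The \emph{common part} of
$T_1,\dots,T_r$ is the connected component of this graph that contains $X$. It
is a function of each $T_i$, and it determines every other variable with this
property.

Our first result covers every three-user source.

\begin{theorem}\label{thm:three}
Let $k=3$ and let $p$ be any distribution on $\F_q^2$. For $i=1,2$, let $Q_i$
be the common part of $X_i$ and $Z$. Then $\cR$ is the set of tuples
$(R_{12},R_{13},R_{23},\rho)$ such that
\begin{gather*}
R_{12}\ge H(Z|Q_1,Q_2),\qquad \rho\ge H(Z|Q_1,Q_2),\\
R_{13}\ge H(Z|Q_2),\qquad R_{23}\ge H(Z|Q_1),\\
R_{13}+R_{23}\ge H(Z)+H(Z|Q_1,Q_2).
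\end{gather*}
\end{theorem}

\noindent{\em Remark 1:} Since $Q_1$ and $Q_2$ are functions of $Z$, the region
reduces to $\min(R_{12},R_{13},R_{23},\rho)\ge H(Z)$ if and only if both are
constant. For $q=2$ this holds whenever the support of $p$ has at least three
points. The last inequality of the theorem is redundant if and only if $Q_1$
and $Q_2$ are independent.

For general $k$, call a spanning tree $\tau$ on $V$ \emph{pendant} if user $k$
is one of its leaves. Let $Q_\tau$ be the common part of the variables
$Y_{V\setminus e}$, $e\in\tau$. We say that $p$ is \emph{connected} if $Q_\tau$
is constant for every pendant tree. For $k=3$ the pendant trees are $\{12,23\}$
and $\{12,13\}$, and they give $Q_1$ and $Q_2$ respectively.

\begin{theorem}\label{thm:many}
Let $k\ge3$ and let $p$ be connected. Then
\[
\cR=\Big\{((R_e)_e,\rho):\ R_e\ge H(Z)\text{ for every link }e,\ \
\rho\ge\tbinom{k-1}{2}H(Z)\Big\}.
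\]
\end{theorem}

\noindent{\em Remark 2:} Every $p$ whose support is $\mathcal{X}^{k-1}$, for
some $\mathcal{X}\subseteq\F_q$, is connected. To see this, let $vk$ be the
link of $\tau$ at $k$. Exchanging the inputs at the ends of any other link $e$
of $\tau$ preserves $Y_{V\setminus e}$, and hence $Q_\tau$. These exchanges
generate all permutations, so $Q_\tau$ is a symmetric function of the inputs.
It is also a function of $Y_{V\setminus\{v,k\}}$, which does not involve $X_v$.
It is therefore constant. Besides all sources with full support, this covers
the integer tally of $k-1$ correlated votes, provided that every pattern of
votes is possible: take $\mathcal{X}=\{0,1\}$ and a prime $q\ge k$.

\begin{theorem}\label{thm:strong}
Under the hypotheses of Theorem~\ref{thm:three} or of Theorem~\ref{thm:many},
for every $0\le\epsilon<1$,
\[
\cR^{\max}_\epsilon=\cR\qquad\text{and}\qquad\cR_\epsilon=(1-\epsilon)\cR.
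\]
\end{theorem}

\noindent{\em Remark 3:} The first equality is a strong converse. The factor
$1-\epsilon$ in the second is familiar from variable-length source
coding~\cite{KY05}. The protocols for Theorems~\ref{thm:three}--\ref{thm:strong}
are perfectly private. The regions therefore stay the same if the leakage
in~\eqref{eq:privacy} is required to vanish, as in~\cite{DDMP14}, or to be
zero.

Now suppose that~\eqref{eq:privacy} is imposed only for $|S|\le s$, where
$s\le k-2$. For independent uniform inputs, which have $H(Z)=1$,
Sun~\cite{Sun26} showed that the least total rate $\sum_eR_e$ is
$k(k-1)/(k-s)$.\footnote{In~\cite{Sun26}, messages have fixed lengths and user
$k$ also holds an input. That input does not affect the optimum: it can be set
to zero in a given protocol, or added to the output at the end.} The following
result is proved in the Appendix.

\begin{theorem}\label{thm:small}
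Let $1\le s\le k/2-1$, and impose~\eqref{eq:privacy} only for $|S|\le s$. There
is a constant $c=c(k,s)$ with the following property. If $0<\theta<1$ and
$P(X_i\ne0)\le\theta$ for $2s<i<k$, then vanishing error can be achieved with
\[
\sum_eR_e\le\frac{2s(2s+1)}{s+1}+c\sqrt\theta .
\]
For small $\theta$ this is strictly less than $k(k-1)/(k-s)$.
\end{theorem}

Such a source can have full support and $H(Z)=1$; for example, take independent
inputs with $X_1$ uniform. For $s=1$ the total rate is then close to $3$,
whereas uniform inputs need $k$. We do not determine the optimal rates for
general sources when $s<k-2$, or for sources that are not connected when
$k\ge4$.

\section{Proof of Achievability}\label{sec:ach}

We use linear source codes with side information~\cite{Csi82}. Let $T$ be a
function of $X$, let $\eta>0$, and put $\lambda=\lceil n(H(Z|T)+\eta)\rceil$.
Then there are $\lambda\times n$ matrices $\Lambda$ over $\F_q$ such that $Z^n$
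can be recovered from $(\Lambda Z^n,T^n)$ with vanishing probability of error.

For Theorem~\ref{thm:many}, take $T$ constant. For each pair $i<j<k$, user $i$
draws an independent uniform key $K_{ij}\in\F_q^\lambda$ and sends it to user
$j$. Each user $i<k$ then sends
\[
C_i=\Lambda X_i^n+\sum_{j:\,i<j<k}K_{ij}-\sum_{j<i}K_{ji}
\]
to user $k$, who decodes $Z^n$ from $\sum_iC_i=\Lambda Z^n$. Every link carries
$\lambda$ symbols, and $\binom{k-1}{2}\lambda$ random symbols are drawn.

To check privacy, fix $X^n$ and a coalition $S$. If $k\notin S$, then $S$ sees
only uniform keys and functions of these keys and its own inputs. If $k\in S$,
then $S$ also sees $(C_i)_{i\notin S}$. The keys shared by pairs of users
outside $S$ add to this tuple a vector that is uniform among those with sum
zero. Given the keys seen by $S$, the tuple is therefore uniform subject to its
sum. That sum is determined by those keys and by $\sum_{i\notin S}X_i^n$, which
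is a function of $Y_S^n$. In both cases the law of $M_{\partial S}$ given $X^n$
depends only on $Y_S^n$, so the leakage is zero. Letting $\eta\to0$ gives the
region of Theorem~\ref{thm:many}.

For Theorem~\ref{thm:three}, take $T=(Q_1,Q_2)$ and write $h=H(Z|Q_1,Q_2)$.
Given a point of the stated region, put $r_i=R_{i3}-h$. Since $Q_1$ and $Q_2$
are functions of $Z$, the inequalities for $R_{13}$ and $R_{23}$ read
\[
r_1\ge H(Q_1|Q_2),\qquad r_2\ge H(Q_2|Q_1),\qquad r_1+r_2\ge H(Q_1,Q_2).
\]
By the Slepian--Wolf theorem~\cite{SW73}, $(Q_1^n,Q_2^n)$ can be recovered with
vanishing error from separate deterministic encodings of $Q_1^n$ and $Q_2^n$ at
rates $r_1+\eta$ and $r_2+\eta$. The users run the protocol above, and user $i$
also sends the encoding of $Q_i^n$ to user 3. User 3 decodes $T^n$ and then
$Z^n$. Each added message is a function of its sender's input and also a
function of $Z^n$, so privacy remains perfect. As $\eta\to0$, the rates tend to
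$(h,R_{13},R_{23},h)$.

These protocols have fixed lengths, so they also attain the stated regions with
worst-case rates. To attain $(1-\epsilon)$ times a given point with error
$\epsilon$, let user $k$ first toss a coin and announce the outcome. With
probability $\epsilon$ all users stop, and otherwise they run the protocol. The
coin is independent of the data, so it does not affect privacy.

\section{Proof of Converse}\label{sec:converse}

The links at user $k$ must reveal $Z^n$. We will see that a set of links which
misses a pendant tree $\tau$ can reveal essentially nothing beyond $Q_\tau^n$.
Lemma~\ref{lem:key} converts these two facts into a lower bound for a single
link. We begin with the rectangle property of protocols.

\begin{lemma}\label{lem:cut}
Let $U\subset V$ and $\bar U=V\setminus U$. Let $E$ contain every link between
$U$ and $\bar U$. For every $t\le\infty$,
\begin{equation}\label{eq:markov}
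\omega_U\;-\;(X_U^n,M_E^{<t})\;-\;(X_{\bar U}^n,\omega_{\bar U})
\end{equation}
is a Markov chain. Moreover, the following hold.
\begin{itemize}
\item[(a)] If the sender of slot $t$ is in $U$, and $E'$ consists of $E$ and
some links inside $\bar U$, then
$P(m_t|M_{E'}^{<t},X^n)=P(m_t|M_E^{<t},X_U^n)$.
\item[(b)] If slot $t$ uses a link between $U$ and $\bar U$, in either
direction, then the support of $m_t$ given any value of $(M_E^{<t},X_U^n)$ is
prefix-free.
\end{itemize}
\end{lemma}

\begin{proof}
Fix a value $\mu$ of $M_E^{<t}$. Run the users in $U$ on their own, feeding
them the messages from $\bar U$ that $\mu$ prescribes, and do the same for
$\bar U$. By induction on the slots, $M_E^{<t}=\mu$ if and only if both runs
produce the messages that $\mu$ prescribes for them. The indicator of this
event is thus a function of $(X_U^n,\omega_U)$ times a function of
$(X_{\bar U}^n,\omega_{\bar U})$. Since $\omega_U$, $\omega_{\bar U}$ and $X^n$
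are independent, \eqref{eq:markov} follows.

Given $M_E^{<t}$, the views of the users in $U$ before slot $t$ are functions
of $(X_U^n,\omega_U)$, and similarly for $\bar U$. Together
with~\eqref{eq:markov}, this proves (a).

For (b), suppose first that the receiver is in $U$. Given $(M_E^{<t},X_U^n)$,
the code $\mathcal{C}_t$ and the message $m_t$ are independent,
by~\eqref{eq:markov}. Since $m_t\in\mathcal{C}_t$, every value in the
conditional support of $m_t$ lies in $\mathcal{C}_t$ almost surely. The support
is therefore prefix-free. Now suppose that the sender is in $U$. By (a), the
support of $m_t$ given $(M_E^{<t},X_U^n)$ equals its support given
$(M_E^{<t},X^n)$. This is contained in its support given
$(M_E^{<t},X_{\bar U}^n)$, which is prefix-free by the first case.
\end{proof}

\begin{lemma}\label{lem:common}
Let $T_1,\dots,T_r$ be functions of $X$ with common part $T_0$. For each $n$,
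let $G$ be a discrete random variable jointly distributed with $X^n$. If
$I(G;X^n|T_i^n)=o(n)$ for $i=1,\dots,r$, then $I(G;X^n|T_0^n)=o(n)$.
\end{lemma}

\begin{proof}
For a distribution $\pi$ on the support of $p$ and $0\le i\le r$, let
\[
\Delta_i(\pi)=D(\pi\|p)-D(\pi_{T_i}\|p_{T_i}).
\]
This function is continuous and nonnegative. It vanishes exactly when $\pi/p$
is a function of $T_i$. Hence $\Delta_0$ vanishes wherever
$\Delta_1,\dots,\Delta_r$ all do. Fix $\eta>0$. On the compact set
$\{\Delta_0\ge\eta\}$, the sum $\sum_{i\ge1}\Delta_i$ is bounded away from zero.
So there is a constant $c_\eta$ such that
$\Delta_0\le\eta+c_\eta\sum_{i\ge1}\Delta_i$ everywhere. Take $\pi$ to be the
law of $X$ given any discrete variable $G'$, and average over $G'$. This gives
\begin{equation}\label{eq:single}
I(G';X|T_0)\le\eta+c_\eta\sum_{i=1}^rI(G';X|T_i).
\end{equation}

Write $X[j]$ for the $j$th letter of $X^n$, and use $[{<}j]$ and $[{>}j]$ for
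the earlier and later letters. Put $G_j=(G,X[{<}j],T_0[{>}j])$. The letters are
independent and $T_0$ is a function of $T_i$, so
\[
I(G;X^n|T_i^n)=\sum_{j=1}^nI\big(G,X[{<}j],T_i[{>}j];X[j]\,\big|\,T_i[j]\big)
\ge\sum_{j=1}^nI\big(G_j;X[j]\,\big|\,T_i[j]\big),
\]
with equality for $i=0$. Applying~\eqref{eq:single} to each $G_j$ and summing
gives $I(G;X^n|T_0^n)\le n\eta+o(n)$. Since $\eta$ was arbitrary, the lemma
follows.
\end{proof}

Now fix a sequence of protocols satisfying~\eqref{eq:error}
and~\eqref{eq:privacy} with $\epsilon<1$. By~\eqref{eq:markov} with $U=\{k\}$,
the randomness $\omega_k$ is independent of $X^n$ given $M_{\partial k}$. We
may therefore take $\hat Z^n$ to be a function of $M_{\partial k}$, without
increasing the probability of error. Let $\gamma=P(\hat Z^n=Z^n)$, so that
$\gamma\ge1-\epsilon-o(1)$. Let $P_*$ be the law conditioned on the event
$\{\hat Z^n=Z^n\}$, and write $\Ex_*$, $H_*$ and $I_*$ for quantities computed
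under it. Note that $D(P_*\|P)=\log(1/\gamma)=O(1)$. We need three facts about
$P_*$.

First, conditioning can only shrink supports. In the situation of
Lemma~\ref{lem:cut}(b), the entropy bound for prefix-free codes thus gives
\begin{equation}\label{eq:length}
H_*(m_t|M_E^{<t},X_U^n)\le\Ex_*|m_t|,
\end{equation}
where $|m_t|$ is the length of $m_t$. In particular
$H_*(M|X^n)\le\sum_t\Ex_*|m_t|<\infty$. Hence all the entropies below are
finite, and the series over slots converge.

Second, for every function $T$ of $X$,
\begin{equation}\label{eq:reveal}
I_*(M_E;X^n|T^n)\ge nH(Z|T)-o(n)\qquad\text{if }E\supseteq\partial k.
\end{equation}
Indeed, under $P_*$ both $M_E$ and $X^n$ determine $Z^n$, so the left side is
at least $H_*(Z^n|T^n)$. Moreover,
$H_*(T^n)=\Ex_*[-\log P(T^n)]-O(1)$ by the bound on the divergence, and
\[
\Ex_*\big|{-\log P(T^n)}-nH(T)\big|
\le\gamma^{-1}\,\Ex\big|{-\log P(T^n)}-nH(T)\big|=O(\sqrt n).
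\]
So $H_*(T^n)=nH(T)+o(n)$. The same holds for the pair $(Z,T)$, which
proves~\eqref{eq:reveal}.

Third, for every pendant tree $\tau$,
\begin{equation}\label{eq:hide}
I_*(M_E;X^n|Q_\tau^n)=o(n)\qquad\text{if }E\cap\tau=\emptyset.
\end{equation}
For $e\in\tau$, the coalition $V\setminus e$ sees every link except $e$, and so
it sees $M_E$. Thus~\eqref{eq:privacy} gives
$I(M_E;X^n|Y^n_{V\setminus e})=o(n)$, and Lemma~\ref{lem:common} gives
$I(M_E;X^n|Q_\tau^n)=o(n)$. Conditioning on the indicator of
$\{\hat Z^n=Z^n\}$ raises a mutual information by at most $\log2$. Hence
$\gamma I_*(M_E;X^n|Q_\tau^n)\le I(M_E;X^n|Q_\tau^n)+\log 2$, which
proves~\eqref{eq:hide}.

Let $Q$ be the tuple of all the variables $Q_\tau$, and define
\[
h=H(Z|Q),\qquad \iota(E)=I_*(M_E;X^n|Q^n).
\]
Then $h=H(Z|Q_1,Q_2)$ in Theorem~\ref{thm:three}, and $h=H(Z)$ in
Theorem~\ref{thm:many}. Since $Q$ is a function of $X$ that determines
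$Q_\tau$, we have $\iota(E)\le I_*(M_E;X^n|Q_\tau^n)$. Therefore
\begin{equation}\label{eq:iota}
\iota(E)\ge nh-o(n)\ \text{ if }E\supseteq\partial k,\qquad
\iota(E)=o(n)\ \text{ if $E$ misses a pendant tree.}
\end{equation}
For a slot $t\in E$, put
\[
f_E(t)=H_*(m_t|M_E^{<t},X^n),\qquad g_E(t)=H_*(m_t|M_E^{<t},Q^n).
\]
We have $f_E(t)\le g_E(t)$, and neither quantity increases when $E$ is
enlarged. By the chain rule,
\begin{equation}\label{eq:chain}
H_*(M_E|X^n)=\sum_{t\in E}f_E(t),\qquad
H_*(M_E|Q^n)=\sum_{t\in E}g_E(t),\qquad
\iota(E)=\sum_{t\in E}\big(g_E(t)-f_E(t)\big).
\end{equation}
We write $E+e$ and $E-e$ for the sets obtained by adding and removing a link.

The next lemma concerns two sets of links that together reveal more about the
data than they do separately. It shows that the excess must be paid for on one
further link. Neither privacy nor the form of $Z$ is used in its proof.

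\begin{lemma}\label{lem:key}
Let $e=uv$ with $u,v<k$, and put $U_1=V\setminus\{v,k\}$ and $U_2=\{v\}$. Let
$F$ be a set of links that is disjoint from $\partial k+e$ and contains every
link between $v$ and $U_1$ other than $e$. For $j=1,2$, let $E_j$ consist of
$F$ and the links between $k$ and $U_j$. Define
\[
w_e=\sum_{t:\,v\to u}f_{E_1+e}(t)+\sum_{t:\,u\to v}f_{E_2+e}(t),
\]
where each sum is over the slots with the indicated sender and receiver. Then
\[
\iota(E_1\cup E_2)-\iota(E_1)-\iota(E_2)-\log(1/\gamma)\ \le\ w_e\ \le\ \Ex_*[L_e].
\]
\end{lemma}

\begin{proof}
The set $E_j+e$ contains every link between $U_j$ and its complement, and $e$
is one of those links. So the upper bound follows from~\eqref{eq:length}.

For the lower bound, let $E=E_1\cup E_2$ and $N=E+e$. For $t\in N$, define
\[
a_t=\Ex_*\big[-\log P(m_t|M_N^{<t},X^n)\big],
\]
where the probability inside is taken under the original law. Then
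\begin{align}
\sum_{t\in N}a_t&=\Ex_*\big[-\log P(M_N|X^n)\big]\nonumber\\
&\le H_*(M_N|X^n)+D(P_*\|P)\nonumber\\
&=H_*(M_E|X^n)+H_*(M_e|M_E,X^n)+\log(1/\gamma).\label{eq:suma}
\end{align}

We sort the slots by sender. Let $\mathcal{T}_0$ be the set of slots in which
user $k$ sends. For $j=1,2$, let $\mathcal{T}_j$ be the set of slots on $E_j$
with sender in $U_j$, and let $\mathcal{W}_j$ be the set of slots on $e$ with
sender in $U_j$. Then $\mathcal{T}_0,\mathcal{T}_1,\mathcal{T}_2$ partition the
slots on $E$, and $\mathcal{W}_1,\mathcal{W}_2$ partition the slots on $e$.

For $t\in\mathcal{T}_0$, Lemma~\ref{lem:cut}(a) with $U=\{k\}$ shows that the
probability in $a_t$ equals $P(m_t|M_E^{<t})$. Next, no link of $N$ outside
$E_j+e$ has an end in $U_j$. So for $t\in\mathcal{T}_j\cup\mathcal{W}_j$, the
same lemma with $U=U_j$ shows that this probability equals
$P(m_t|M_{E_j+e}^{<t},X_{U_j}^n)$. An entropy is at most the corresponding
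cross-entropy, and hence
\begin{equation}\label{eq:local}
g_E(t)\le a_t\quad(t\in\mathcal{T}_0),\qquad
f_{E_j+e}(t)\le a_t\quad(t\in\mathcal{T}_j\cup\mathcal{W}_j,\ j=1,2).
\end{equation}

Fix $j\in\{1,2\}$. Every term in the expansion~\eqref{eq:chain} of $\iota(E_j)$
is nonnegative, so
\begin{equation}\label{eq:first}
\sum_{t\in\mathcal{T}_j}g_E(t)\le\sum_{t\in\mathcal{T}_j}g_{E_j}(t)
\le\iota(E_j)+\sum_{t\in\mathcal{T}_j}f_{E_j}(t).
\end{equation}
Using~\eqref{eq:chain} again,
\begin{align}
H_*(M_e|M_{E_j},X^n)
&=\sum_{t\in\mathcal{W}_1\cup\mathcal{W}_2}f_{E_j+e}(t)
+\sum_{t\in E_j}\big(f_{E_j+e}(t)-f_{E_j}(t)\big)\nonumber\\
&\le\sum_{t\in\mathcal{W}_{3-j}}f_{E_j+e}(t)
+\sum_{t\in\mathcal{T}_j\cup\mathcal{W}_j}a_t
-\sum_{t\in\mathcal{T}_j}f_{E_j}(t).\label{eq:second}
\end{align}
To obtain~\eqref{eq:second}, we dropped the differences with
$t\notin\mathcal{T}_j$, which are nonpositive, and then
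applied~\eqref{eq:local}. Adding~\eqref{eq:first} and~\eqref{eq:second} cancels
the sum of $f_{E_j}(t)$:
\[
\sum_{t\in\mathcal{T}_j}g_E(t)+H_*(M_e|M_{E_j},X^n)
\le\iota(E_j)+\sum_{t\in\mathcal{W}_{3-j}}f_{E_j+e}(t)
+\sum_{t\in\mathcal{T}_j\cup\mathcal{W}_j}a_t .
\]
Add these inequalities for $j=1,2$, together with the first part
of~\eqref{eq:local} for all $t\in\mathcal{T}_0$. The result is
\[
H_*(M_E|Q^n)+\sum_{j=1}^2H_*(M_e|M_{E_j},X^n)
\le\iota(E_1)+\iota(E_2)+w_e+\sum_{t\in N}a_t .
\]
The sum on the left is at least $H_*(M_e|M_E,X^n)$.
Substituting~\eqref{eq:suma} and cancelling this term gives
\[
\iota(E)=H_*(M_E|Q^n)-H_*(M_E|X^n)\le\iota(E_1)+\iota(E_2)+w_e+\log(1/\gamma).
\qedhere
\]
\end{proof}

We now bound the rates in turn.

\emph{Links between input holders.} Let $e=uv$ with $u,v<k$. Choose a user
$b\in U_1=V\setminus\{v,k\}$, and let $\sigma$ be the star that joins $b$ to the
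other users of $U_1$. Apply Lemma~\ref{lem:key}, taking $F$ to be the set of
all links outside $\sigma\cup\partial k\cup\{e\}$. Then $E_1$ misses the pendant
tree $\sigma+e+vk$, and $E_2$ misses the pendant tree $\sigma+e+bk$. Their
union contains $\partial k$. By~\eqref{eq:iota},
\begin{equation}\label{eq:inner}
\Ex_*[L_e]\ge w_e\ge nh-o(n).
\end{equation}

\emph{Links at user $k$.} Let $B$ be the set of links among users
$2,\dots,k-1$, which is empty if $k=3$. Let $J=B\cup\partial k$. For any $v<k$,
the set $J-vk$ misses the pendant tree formed by $vk$ and the star that joins
user 1 to users $2,\dots,k-1$. By~\eqref{eq:iota},
\begin{equation}\label{eq:last}
H_*(M_{vk}|M_{J-vk},Q^n)\ge\iota(J)-\iota(J-vk)\ge nh-o(n).
\end{equation}
The chain rule and~\eqref{eq:length} with $U=\{k\}$ give
\begin{equation}\label{eq:outer}
\Ex_*[L_{vk}]\ge\sum_{t\in\{vk\}}H_*(m_t|M_{\partial k}^{<t})
\ge H_*(M_{vk}|M_{\partial k-vk}).
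\end{equation}
The right side is at least the left side of~\eqref{eq:last}. Hence
$\Ex_*[L_{vk}]\ge nh-o(n)$.

\emph{Randomness.} For $e\in B$, choose $b=1$ in the derivation
of~\eqref{eq:inner}. Then $F+e\supseteq B$, so
$w_e\le\sum_{t\in\{e\}}f_B(t)$. Summing over $e\in B$ gives
\[
H_*(M_B|Q^n)\ge H_*(M_B|X^n)\ge\sum_{e\in B}w_e\ge\tbinom{k-2}{2}nh-o(n).
\]
Let $J'$ be $J$ without the link $\{1,k\}$. As shown above, $\iota(J')=o(n)$.
By the chain rule and~\eqref{eq:last},
\begin{align}
H_*(M|X^n)\ge H_*(M_{J'}|X^n)&=H_*(M_{J'}|Q^n)-o(n)\nonumber\\
&\ge H_*(M_B|Q^n)+\sum_{v=2}^{k-1}H_*(M_{vk}|M_{J-vk},Q^n)-o(n)\nonumber\\
&\ge\Big(\tbinom{k-2}{2}+k-2\Big)nh-o(n)
=\tbinom{k-1}{2}nh-o(n).\label{eq:rand}
\end{align}

\emph{The remaining bounds for three users.} Let $k=3$. The link $23$ is not in
the pendant tree $\{12,13\}$, for which $Q_\tau=Q_2$. By~\eqref{eq:outer},
\eqref{eq:reveal} and~\eqref{eq:hide},
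\begin{align*}
\Ex_*[L_{13}]\ge H_*(M_{13}|M_{23})
&\ge I_*(M_{13},M_{23};X^n|Q_2^n)-I_*(M_{23};X^n|Q_2^n)\\
&\ge nH(Z|Q_2)-o(n).
\end{align*}
By symmetry, $\Ex_*[L_{23}]\ge nH(Z|Q_1)-o(n)$. Adding the first inequality
of~\eqref{eq:outer} for $v=1,2$ gives
\begin{align*}
\Ex_*[L_{13}+L_{23}]\ge H_*(M_{13},M_{23})
&\ge I_*(M_{13},M_{23};X^n)+H_*(M_{23}|X^n)\\
&\ge nH(Z)+nh-o(n).
\end{align*}
The last step uses~\eqref{eq:reveal} with $T$ constant, and the bound on
$H_*(M_{J'}|X^n)$ in~\eqref{eq:rand}, where now $J'=\{23\}$.

We have shown that the numbers $\frac1n\Ex_*[L_e]$ and $\frac1nH_*(M|X^n)$
satisfy, up to $o(1)$, every inequality in Theorem~\ref{thm:three} or
Theorem~\ref{thm:many}, whichever applies. These numbers are at most the
worst-case rates, so $\cR_\epsilon^{\max}$ is contained in the stated region.
Also,
\[
\Ex[L_e]\ge\gamma\,\Ex_*[L_e],\qquad H(M|X^n)\ge\gamma\,H_*(M|X^n),
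\]
so $\cR_\epsilon$ is contained in $(1-\epsilon)$ times the stated region.
Together with Section~\ref{sec:ach}, this proves Theorems~\ref{thm:three},
\ref{thm:many} and~\ref{thm:strong}.

\noindent{\em Remark:} This section uses~\eqref{eq:privacy} only for coalitions
of size $k-2$, and it never uses the fact that $Z$ is a sum. For any source and
any function $Z$ of the inputs, a secure protocol with vanishing error thus
needs $R_e\ge H(Z|Q)$ on every link and $\rho\ge\binom{k-1}{2}H(Z|Q)$.

\appendix[Privacy against Small Coalitions]

We prove Theorem~\ref{thm:small}. Call users $1,\dots,2s$ and $k$ the
\emph{servers}, and call the other users \emph{clients}. Each client writes its
sparse input as a bilinear function of two short vectors and shares only those
vectors. Low-degree encodings are used in this way for distributed point
functions~\cite{BGIK22}. The sharing is the replicated scheme of~\cite{ISN87},
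with products formed as in~\cite{Mau06}.

Let $\ell=\lceil\theta^{-1/2}\rceil$ and $d=\lceil3\theta\ell n\rceil$. Divide
the $n$ positions into consecutive intervals of length $\ell$, the last
possibly shorter. For an $n\times d$ matrix $\Gamma$ over $\F_q$, define a
bilinear map $\beta:\F_q^d\times\F_q^{\lceil n/\ell\rceil}\to\F_q^n$ by
\[
\beta(a,b)_j=(\Gamma a)_j\,b_{\lceil j/\ell\rceil}.
\]
A client with input $x\in\F_q^n$ lets $b$ be the indicator vector of the
intervals on which $x$ is not identically zero. Let $A$ be the union of these
intervals. If the rows of $\Gamma$ indexed by $A$ are linearly independent, the
client takes the first $a$, in a fixed order, for which $\Gamma a$ agrees with
$x$ on $A$. Then $\beta(a,b)=x$. Otherwise the client \emph{fails} and takes
$a=0$.

With probability tending to one, $|A|\le2\theta\ell n$ for every client. For a
uniformly random $\Gamma$, a fixed set of $|A|$ rows is linearly dependent with
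probability at most $q^{|A|-d}$. We can therefore fix matrices $\Gamma$ for
which the probability that any client fails tends to zero. The pair $(a,b)$ has
at most $7\sqrt\theta\,n+2$ symbols.

In the first stage, each client draws pairs $(a_W,b_W)$, one for each set $W$
of $s$ servers, uniformly subject to $\sum_W(a_W,b_W)=(a,b)$. It sends
$(a_W,b_W)$ to every server outside $W$. The total rate of this stage is at
most $c\sqrt\theta$, where $c$ depends only on $k$ and $s$. By bilinearity,
\[
\beta(a,b)=\sum_{W,W'}\beta(a_W,b_{W'}).
\]
There are $2s+1$ servers, so each term can be assigned to a server outside
$W\cup W'$, which is able to compute it. Each server adds the terms assigned to
it, from all clients, to its own input; user $k$ starts from zero. Let
$\hat Z^n$ be the sum of these modified inputs. It is a function of $X^n$, and
it equals $Z^n$ unless a client fails.

In the second stage, the servers deliver $\hat Z^n$ to user $k$ by the protocol
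of~\cite[Theorem~1]{Sun26}. For $K\ge s+2$ users over any $\F_q$, that protocol
has zero error, total rate $K(K-1)/(K-s)$, and perfect privacy against any $s$
users when the inputs are independent and uniform. The uniform distribution has
full support. So for every fixed choice of inputs, the law of what such a
coalition sees depends only on its own inputs and, if it includes user $k$, on
the sum. With $K=2s+1$, the rate is $2s(2s+1)/(s+1)$.

To check privacy, let $|S|\le s$. The servers in $S$ lie in some set $W$ of $s$
servers. Thus $S$ does not see the pair $(a_W,b_W)$ of any client outside $S$,
and the pairs that it does see from such clients are uniform and independent of
$X^n$. The modified inputs of the servers in $S$ are functions of $X_S^n$ and
of the first-stage messages seen by $S$. Hence the law of $M_{\partial S}$
given $X^n$ depends only on $X_S^n$ and, if $k\in S$, on $\hat Z^n$. The leakage
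in~\eqref{eq:privacy} is therefore at most $H(\hat Z^n|Z^n)$, which is $o(n)$
by Fano's inequality.

Finally,
\[
\frac{K(K-1)}{K-s}=K+s-1+\frac{s(s-1)}{K-s}
\]
is strictly increasing for $K\ge2s$. Its value at $K=2s+1$ is thus less than
its value at $K=k\ge2s+2$. This completes the proof of Theorem~\ref{thm:small}.

\end{document}
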